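# The number of parameterizations needed to display recursive models for contingency tables

Claude

*Autonomous unpublished manuscript*

## Summary

A parameterization of a contingency table displays a model if the model is obtained by setting some of the parameters to zero. The usual log linear parameters display every decomposable model. We determine what it takes to display all recursive models for $t$ variables, allowing arbitrary continuously differentiable parameterizations near the uniform table. The least number of parameterizations is of exact order $t!$, so that using a separate one for each ordering of the variables is optimal up to a constant factor. If each variable has at most $k\ge2$ parents, the binary logarithm of the least number is asymptotic to $t\min(k,\log_2t)$. Here the upper bound uses parameterizations that are valid only locally. If redundant parameters are allowed, but each model must be defined by equations of full rank, the interaction parameters of all marginal tables form a shortest possible list. For binary variables it has $3^t-2^t-t2^{t-1}$ members.

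*Some key words:* Bayesian network; Conditional independence; Decomposable model; Lower bound; Marginal log linear parameter; Model search; Reducible zero-pattern; Sorting; Tournament.

## 1. Introduction

Wermuth & Lauritzen (1983) proved that a recursive model agrees with the graphical model having the same missing lines exactly when the pattern of missing lines is reducible. They drew a practical conclusion. One transformation of the observed table, into its log linear parameters, exhibits every decomposable model as a pattern of zeros, whichever ordering of the variables the model requires. The other recursive models become zero-patterns in the parameters of a nested sequence of marginal tables, but the sequence depends on the ordering. Parameters of this second kind have since been developed by Bergsma & Rudas (2002), Rudas, Bergsma & Németh (2010) and Evans & Richardson (2013).

It is natural to ask whether better transformations could remove the dependence on the ordering. Evans (2020) showed that a single one cannot: no reparameterization makes all recursive models convex, so they cannot be selected by one convex procedure of the lasso type. This leaves the number of transformations anywhere between two and the number of orderings. We know of no earlier determination of its size. Our aim is to find it, without restricting the form of the transformations.

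We begin with three variables in §2. In §3 we attach a parameterization to each complete directed graph, including those with directed cycles. In §4 we put the obstruction of Evans into a form that applies to graphs with different missing lines. The main results are in §5: the number of parameterizations is of order $t!$, and it is $2^{kt+o(t)}$ when the number of parents is bounded by a fixed $k\ge2$. In §6 we find the exact least length of a single redundant list of parameters. An example follows in §7, and the constructions behind §5 are given in the Appendix.

All lower bounds use only a neighbourhood of the uniform table, so they hold also for parameterizations of all positive tables. The upper bounds are attained on all positive tables, except for the one that exploits a bound $k\ge2$ on the number of parents.

## 2. The three-dimensional table

Let $x_1,x_2,x_3$ take the values $\pm1$, and consider the tables

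$$q_\varepsilon\propto\exp\{\varepsilon x_1(x_2+x_3)\},\qquad p_\varepsilon\propto\frac{\exp\{\varepsilon x_1(x_2+x_3)\}}{\cosh\{\varepsilon(x_2+x_3)\}}.$$

The first satisfies $2\perp\!\!\!\perp3\mid1$ and the second $2\perp\!\!\!\perp3$. Apart from the constant, their log linear parameters differ only in the term for the pair $(2,3)$, and there by $\frac12\log\cosh2\varepsilon\sim\varepsilon^2$. A smooth parameter that agrees with this term to first order at the uniform table therefore cannot vanish on both models. As §4 shows, this forces the use of two parameterizations.

Two are enough. The usual parameters display the decomposable models, and the only other recursive models are the three marginal independencies of a pair. These are displayed by the multivariate logistic parameters of Glonek & McCullagh (1995), which take each interaction from the marginal table of its own variables. They form a smooth one-to-one parameterization of all positive tables (Bergsma & Rudas, 2002, Theorem 2). This applies for any numbers of levels.

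## 3. The $t$-dimensional table

### 3·1. *Notation*

Variable $v\in V=\{1,\ldots,t\}$ has $L_v\ge2$ levels. A table $p$ is a strictly positive probability function on the cells $x$, and $u$ is the uniform table. We write $\operatorname{ave}_v$ for averaging over $x_v$, and $\langle f,g\rangle$ for the average of $fg$ over all cells.

For nonempty $U\subseteq V$, let $E_U$ be the space of functions of $x_U$ annihilated by $\operatorname{ave}_v$ for every $v\in U$. These spaces are orthogonal, and their sum $E$ consists of the functions with average zero. We identify $p$ with the projection of $\log p$ on $E$, so that $u$ is the origin. Gradients and tangent spaces are taken at $u$ in these coordinates.

For $U\subseteq M$, let $\lambda_U^M$ be the component in $E_U$ of the logarithm of the marginal table of $M$. In a fixed basis it consists of $\prod_{v\in U}(L_v-1)$ scalar parameters.

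The graphical model of an undirected graph requires $\lambda_U^V=0$ unless $U$ is complete. The recursive model of a directed acyclic graph $D$ requires

$$p(x)=\prod_vp(x_v\mid x_{\mathrm{pa}(v)}),$$

where $\mathrm{pa}(v)$ is the set of parents of $v$. We admit all directed acyclic graphs on $V$. In an ordering we list parents before children, which reverses the numbering of Wermuth & Lauritzen.

### 3·2. *Displaying a model*

A *list of parameters* is a finite list of real functions, continuously differentiable near $u$. It is a *parameterization* if its gradients form a basis of $E$. A list *displays* a model if it has a sublist with linearly independent gradients whose common zeros coincide with the model near $u$. A parameterization is *global* if it is a smooth one-to-one parameterization of all positive tables. Whenever we use a global one, the zero-patterns describe the models on all positive tables.

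Most of our lower bounds hold under a weaker requirement. A model $\mathcal M$ is *convex* in a parameterization $\phi$ if $\phi(\mathcal M\cap O)$ is convex for some neighbourhood $O$ of $u$. Displayed models are convex, as are models given by any linear equations in $\phi$.

### 3·3. *Parameters from a tournament*

A tournament has exactly one arrow between each two variables. It may contain directed cycles.

**PROPOSITION 1.** *For each tournament there is a parameterization displaying every recursive model whose graph is contained in the tournament. It is global if the tournament is acyclic.*

*Proof.* For each nonempty $U$ choose $h(U)\in U$. If some member of $U$ receives arrows from all the others, it is unique and we choose it. Otherwise the choice is arbitrary. Given $\beta=\sum\beta_U$ with $\beta_U\in E_U$, put

$$b_v=\sum_{U:\,h(U)=v}\beta_U,\qquad p_\beta\propto\prod_v\frac{\exp b_v}{\operatorname{ave}_v\exp b_v}.\tag{3·1}$$

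Since $\operatorname{ave}_vb_v=0$, the logarithms of the denominators are $O(\|\beta\|^2)$. Thus $\beta\mapsto p_\beta$ has the identity as derivative at zero, and its local inverse is a parameterization.

Let $D$ be acyclic and contained in the tournament. Call $U$ *free* in $D$ if $v\in U\subseteq\{v\}\cup\mathrm{pa}(v)$ for some $v$. In that case $h(U)=v$.

If $\beta_U=0$ for all $U$ that are not free, the $v$th factor in (3·1) is $L_v$ times a conditional distribution of $v$ given its parents. Hence $p_\beta$ is in the model. Conversely, a table $p$ in the model is obtained from

$$b_v=(1-\operatorname{ave}_v)\log p(x_v\mid x_{\mathrm{pa}(v)}).$$

These functions have only free components and tend to zero as $p\to u$. The model is therefore displayed.

If the tournament is acyclic, the same formula with $D$ equal to the tournament inverts (3·1) on all positive tables. ∎

In the acyclic case $\beta_U=\lambda_U^M$, where $M$ consists of $h(U)$ and its predecessors. These are the nested marginal parameters of Wermuth & Lauritzen. The cyclic case is a discrete analogue of the linear systems on simple cyclic graphs studied by Améndola et al. (2020).

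The proof shows that the tangent space of a recursive model is

$$\bigoplus_{U\text{ free in }D}E_U.\tag{3·2}$$

For a graphical model the sum is over complete sets. In both cases the tangent space is orthogonal to $E_{\{i,j\}}$ when $i$ and $j$ are not adjacent.

## 4. Models displayed by one parameterization

We first extend the two curves of §2. Let $\chi\in E_{\{v\}}$ have $\langle\chi,\chi\rangle=1$, and let $\eta$ be a function of the variables other than $v$. Put

$$q_\varepsilon\propto\exp(\varepsilon\chi\eta),\qquad p_\varepsilon\propto\frac{\exp(\varepsilon\chi\eta)}{\operatorname{ave}_v\exp(\varepsilon\chi\eta)}.\tag{4·1}$$

Under $p_\varepsilon$ the margin of $V\setminus\{v\}$ is uniform. Both curves tend to $u$, and up to an additive constant

$$\log q_\varepsilon-\log p_\varepsilon=\tfrac12\varepsilon^2\eta^2+O(\varepsilon^3).$$

By the mean value theorem, every continuously differentiable $\theta$ with gradient $g$ satisfies

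$$\theta(q_\varepsilon)-\theta(p_\varepsilon)=\tfrac12\varepsilon^2\langle g,\eta^2\rangle+o(\varepsilon^2).\tag{4·2}$$

Two graphs, each undirected or directed acyclic, *conflict* if there are distinct $i,v,j$ such that:

(a) in both graphs, $v$ is adjacent to $i$ and $j$, while $i$ and $j$ are not adjacent;

(b) exactly one of the graphs has $i\to v\leftarrow j$.

The graphs may differ arbitrarily elsewhere.

**PROPOSITION 2.** *The models of two conflicting graphs are not both convex in any parameterization. In particular, no parameterization displays both.*

*Proof.* Suppose that both are convex in $\phi$. Take nonzero $\eta_i\in E_{\{i\}}$ and $\eta_j\in E_{\{j\}}$, and let $\theta$ be the linear combination of the components of $\phi$ with gradient $g=\eta_i\eta_j$.

If $p$ is near $u$ in either model, the segment from $\phi(u)$ to $\phi(p)$ corresponds to a curve in that model. Along the segment $\theta$ is affine. Its initial derivative is zero, because $g$ is orthogonal to the tangent space. Thus $\theta=\theta(u)$ on both models near $u$.

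Now use (4·1) with $\eta=\eta_i+\eta_j$. The table $p_\varepsilon$ lies in the model whose graph contains $i\to v\leftarrow j$. Under $q_\varepsilon$ we have $i\perp\!\!\!\perp j\mid v$, with all further variables independent and uniform, so $q_\varepsilon$ lies in the other model. But $\langle g,\eta^2\rangle=2\langle g,g\rangle>0$, contradicting (4·2). ∎

The geometric idea in this proof is due to Evans (2020). As a first consequence, neither of the two transformations of Wermuth & Lauritzen can be improved on its own.

**PROPOSITION 3.** (i) *A parameterization displays at most $2^{t(t-1)/2}$ models that are graphical or recursive. The usual log linear parameters attain this number, and so do the nested marginal parameters of any ordering.*

(ii) *A parameterization that displays all decomposable models displays no other recursive model.*

*Proof.* Two graphs with the same adjacencies and no conflict have the same configurations $i\to v\leftarrow j$ with $i,j$ not adjacent. They then define the same model. This is the theorem of Frydenberg (1990) and Verma & Pearl (1990) for two directed graphs, and Propositions 5 and 7 of Wermuth & Lauritzen (1983) when one graph is undirected. Hence at most one model is displayed for each set of adjacencies. The two named parameterizations display one for each set, and these models have distinct tangent spaces.

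For (ii), the graph of a nondecomposable recursive model contains some $i\to v\leftarrow j$ with $i,j$ not adjacent. It conflicts with the decomposable graph whose only lines are $iv$ and $vj$. ∎

## 5. The number of parameterizations

Let $N(t)$ be the least number of parameterizations such that every recursive model is displayed by at least one of them. Define $N(t,k)$ in the same way for graphs in which each variable has at most $k$ parents. The numbers of levels are suppressed in the notation, and all bounds are uniform in them.

**PROPOSITION 4.** *There is an absolute constant $c>0$ such that, for $t\ge3$,*

$$c\,t!\le N(t)\le\tfrac13\,t!.$$

*The upper bound is achieved with global parameterizations. The lower bound holds even if the models need only be convex. If all variables have a fixed common number of levels, $N(t)/t!$ converges to a positive limit.*

The constant obtained in the Appendix is very small. A simpler argument gives a bound that is more useful for moderate $t$:

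$$N(t)\ge(t-s)!\qquad\text{if }0\le s\le t\text{ and }2^s\ge t-s.\tag{5·1}$$

Set aside $s$ background variables, and give the others distinct subsets of them as parents. Join these $t-s$ variables completely, in any order. Two orders disagree on some pair $v,w$, and some background variable $z$ is a parent of just one of the two, say $v$. The graphs then conflict at $z,v,w$.

If each variable has at most one parent, all the models are decomposable and $N(t,1)=1$. The position changes as soon as two parents are allowed.

**PROPOSITION 5.** *As $t\to\infty$, uniformly in $k\ge2$,*

$$\log_2N(t,k)=\{1+o(1)\}\,t\min(k,\log_2t).$$

*The lower bound holds even if the models need only be convex. The upper bound refers to parameterizations near $u$.*

Thus $4^{t+o(t)}$ parameterizations are necessary, and locally sufficient, for models with at most two parents.

This lower bound cannot be obtained by comparing graphs with the same missing lines. If two orientations of one graph give every variable the same number of parents, the arrows on which they differ decompose into directed cycles. An acyclic orientation is therefore determined by these numbers. So one set of adjacencies carries at most $(k+1)^t$ of the models, and $k+1<2^k$. In the Appendix the adjacencies are instead chosen in the light of the directions of earlier arrows.

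Propositions 2, 4 and 5 hold also for centred multivariate normal distributions, with the identity concentration matrix in place of $u$. Replace (3·1) by the concentration matrix

$$K=(I-B)^{\mathrm T}\Delta(I-B),$$

where $\Delta$ is diagonal and $B_{vi}$ may be nonzero only if $i\to v$ in the tournament. At $\Delta=I$, $B=0$ the derivative $\dot\Delta-\dot B-\dot B^{\mathrm T}$ is invertible, which gives Proposition 1.

For Proposition 2, take $\Delta=I$ and let $B_{vi}=B_{vj}=\varepsilon$ be the only nonzero coefficients. Then $K_{ij}=\varepsilon^2$, and setting $K_{ij}$ and $K_{ji}$ to zero gives a member of the other model. The argument now applies to a parameter having the differential of $K_{ij}$. The counting in the Appendix is unchanged, with concentrations and covariances as the two parameterizations for three variables.

## 6. One redundant list of parameters

Instead of many parameterizations one may compute a single longer list. The obvious candidate contains the interactions of every marginal table. It is highly redundant, since $\lambda_U^M$ has the same gradient for all $M\supseteq U$; compare Bergsma & Rudas (2002, Theorem 3). Nevertheless, no shorter list will do.

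**PROPOSITION 6.** *The least length of a list of parameters displaying all recursive models is*

$$\sum_{M\subseteq V}d(M),\qquad d(M)=\prod_{v\in M}L_v-1-\sum_{v\in M}(L_v-1).$$

*It is attained by the $\lambda_U^M$ with $U\subseteq M\subseteq V$ and $|U|\ge2$. For binary variables it equals $3^t-2^t-t2^{t-1}$.*

*Proof.* The stated list has this length. It displays every recursive model by the acyclic case of Proposition 1, because sets with one member are always free.

For the lower bound, let $\mathcal C(i,j,M)$ be the model $i\perp\!\!\!\perp j\mid M\setminus\{i,j\}$, where $i,j\in M$. It is recursive: list $M\setminus\{i,j\}$, then $i$ and $j$, then the remaining variables, and omit only the arrow $i\to j$. By (3·2) the orthogonal complement of its tangent space is

$$\bigoplus_{\{i,j\}\subseteq U\subseteq M}E_U.\tag{6·1}$$

We claim that a parameter $\theta$ vanishing near $u$ on both $\mathcal C(i,j,M)$ and $\mathcal C(i',j',M')$, with $M\ne M'$, has gradient $g=0$.

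Suppose that $g\ne0$. By symmetry we may take $v\in M'\setminus M$. By (6·1), the set $S=M\cap M'$ contains $i,j,i',j'$, and $g$ is a function of $x_S$. Let $\eta_1$ be any function of $x_{i'}$ and $\eta_2$ any function of $x_{S\setminus\{i'\}}$. Use (4·1) with $\eta=\eta_1\pm\eta_2$.

The margin of $M$ under $p_\varepsilon$ is uniform, so $p_\varepsilon\in\mathcal C(i,j,M)$. The table $q_\varepsilon$ depends only on $x_{M'}$, and is the product of a factor not involving $j'$ and a factor not involving $i'$. So $q_\varepsilon\in\mathcal C(i',j',M')$. Now (4·2) gives $\langle g,(\eta_1\pm\eta_2)^2\rangle=0$, and hence $\langle g,\eta_1\eta_2\rangle=0$. Such products span the functions of $x_S$, so $g=0$. This proves the claim.

Given a list displaying all recursive models, fix a defining sublist for each $\mathcal C(i,j,M)$. Let $J_M$ be the union of these sublists over the pairs in $M$. Their members have nonzero gradients, so the sets $J_M$ are disjoint by the claim. By (6·1), the gradients in $J_M$ span the sum of the $E_U$ with $U\subseteq M$ and $|U|\ge2$. This space has dimension $d(M)$. ∎

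The requirement of independent gradients is the usual condition for a Wald test. Without it, any set of restrictions could be replaced by one sum of squares.

## 7. An example

Wermuth & Lauritzen (1983, §7) analysed a table of four binary variables, for which an ordering of the responses was supplied by the subject matter. Suppose that no such information is available.

The cycle with lines $12,23,34,41$ alone carries six recursive models. In four of them two arrows meet at a single variable, and in two they meet at a pair of opposite variables. These six graphs and the undirected cycle conflict pairwise, so seven different parameterizations are needed for this one pattern of missing lines.

A single list displaying all recursive models needs 33 parameters. One shortest list takes one interaction from each of the six two-way margins, four from each of the four three-way margins, and eleven from the full table. For ten binary variables the shortest list has 52,905 members, while (5·1) shows that at least 5,040 parameterizations are needed.

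In conclusion, the freedom from orderings enjoyed by decomposable models cannot be extended to recursive models by any smooth change of parameters. At most a constant factor can be saved over trying every ordering. The bounds concern parameters that are functions of the table, and do not cover unidentified representations such as that of Zheng et al. (2018). We have not determined the limit in Proposition 4, nor whether the upper bound in Proposition 5 can be attained globally.

## Appendix

### *Proof of Proposition* 4

*Upper bound and limit.* Take a parameterization of the margin of $V\setminus\{v\}$, and append the components of

$$(1-\operatorname{ave}_v)\log p(x_v\mid x_{V\setminus\{v\}}).$$

The result is a parameterization, and it is global if the first one is. It displays the model of $D$ whenever $v$ has no child and the model of $D-v$ was displayed in the margin.

Every acyclic graph has a variable without children. Starting from the two parameterizations in §2, we obtain $N(t)\le t!/3$. For a common number of levels the same step gives $N(t)\le tN(t-1)$, so $N(t)/t!$ is nonincreasing.

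*Lower bound.* By Proposition 2 it suffices to find $c\,t!$ pairwise conflicting graphs.

Put $\ell_m=\lceil\sqrt m\rceil$. For an ordering $\sigma=(\sigma_1,\ldots,\sigma_t)$, let $X_m=\{\sigma_1,\ldots,\sigma_m\}$, and let $Y_m$ consist of the last $\ell_m$ members of $X_m$. Given an undirected graph $G$ on $V$, define $D_\sigma$ by

$$\mathrm{pa}(\sigma_m)=\{\text{neighbours of }\sigma_m\text{ in }G\text{ that lie in }X_{m-1}\}\cup(Y_m\setminus\{\sigma_m\}).$$

Each line of $G$ thus appears, with some direction, in every $D_\sigma$.

For an integer $R$, call $\sigma$ *good* if the following hold whenever $R<m\le t$:

(a) every member of $X_m\setminus Y_m$ is adjacent in $G$ to a member of $Y_m$;

(b) for all distinct $v,w\in X_m$, more than $4\ell_m$ members of $X_m\setminus\{v,w\}$ are adjacent in $G$ to $v$ and not to $w$.

Choose the lines of $G$ independently with probability $\frac12$. Each count in (b) is binomial with index $m-2$ and probability $\frac14$. Once $4\ell_m\le(m-2)/8$, Hoeffding's inequality shows that a fixed $\sigma$ fails at $m$ with probability at most

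$$m2^{-\sqrt m}+m^2e^{-(m-2)/32}.$$

This is summable. Choose $R$, independently of $t$, so that the bound applies for all $m>R$ and its sum over these $m$ is at most $\frac12$. Then some $G$ has at least $t!/2$ good orderings. Fix such a $G$.

We show that $D_\sigma$ and $D_\tau$ conflict if $\sigma$ and $\tau$ are good and differ at a position beyond $R$. Let $m$ be the last position at which they differ. They have the same set $X_m$. Write $Y$ and $Y'$ for its last $\ell_m$ members in $\sigma$ and in $\tau$.

After interchanging the orderings if necessary, we can find $v\in Y$ such that, with $w=\tau_m$,

$$w\to v\ \text{ in }D_\sigma,\qquad v\to w\ \text{ in }D_\tau.\tag{A·1}$$

Indeed, if $\tau_m\notin Y$, take a neighbour $v\in Y$ of $w$ given by (a). If $\sigma_m\notin Y'$, do the same with the orderings interchanged. In the remaining case $\tau_m\in Y$ and $\sigma_m\in Y'$, and $v=\sigma_m$ satisfies (A·1) by the definition of the parents.

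By (b) there is a $z\in X_m\setminus\{v,w\}$ that is adjacent in $G$ to $v$ and not to $w$, lies outside $Y\cup Y'$, and is at least $\ell_m$ positions from $w$ in $\sigma$. This is because the last two requirements exclude fewer than $4\ell_m$ variables.

The variables $z$ and $v$ are adjacent in both directed graphs. The variables $z$ and $w$ are not adjacent in $D_\sigma$, since an arrow within $X_m$ that does not come from $G$ joins positions less than $\ell_m$ apart. They are not adjacent in $D_\tau$, since $z\notin Y'$. Finally, $z$ precedes $v$ in $\sigma$, because $z\notin Y$. Hence $D_\sigma$ has $z\to v\leftarrow w$, while $D_\tau$ has $v\to w$. This is a conflict.

At most $R!$ orderings agree in all positions beyond $R$. We therefore have at least $t!/(2R!)$ pairwise conflicting graphs, and may take $c=1/(2R!)$. ∎

### *Proof of Proposition* 5

*Upper bound.* A graph with at most $kt$ arrows is contained in a uniformly random tournament with probability at least $2^{-kt}$. It is missed by each of $t^22^{kt}$ independent tournaments with probability at most $e^{-t^2}$. There are at most $3^{t(t-1)/2}<e^{t^2}$ acyclic graphs, so some choice of tournaments misses none of those with at most $kt$ arrows. Propositions 1 and 4 give

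$$N(t,k)\le\min(t^22^{kt},\,t!).$$

For the lower bound we use two constructions. Both rest on the following observation.

(A·2) *Two acyclic graphs conflict if they join $v$ and $w$ in opposite directions, and some $z$ is a parent of $v$ in both and adjacent to $w$ in neither.*

*Fixed $k\ge2$.* Fix $r\ge1$, and let $n$ be a large multiple of $2^{r+1}$. For each $d=0,\ldots,k-1$, start with $n$ variables having $d$ parents each. These parents are additional variables, each with one child and no other neighbour. Altogether $nk(k+1)/2$ variables are used.

We add arrows in rounds $j=0,\ldots,r-1$. Before round $j$, with $b=n/2^{j+1}$, the following will hold.

1. The variables used so far are divided into ordered blocks, and every arrow goes from an earlier block to a later one.
2. There are $2^j$ *active* blocks. Each consists of $2b$ variables with $d$ parents for every $d=0,\ldots,k-1$.
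3. There is no triangle, and each variable has at most $k$ parents and at most $k+j$ neighbours.

Initially the additional parents form one block, followed by one active block.

In round $j$, split each of the $k$ classes in each active block into two halves of size $b$. Match the first half of class $d$ with the second half of class $d+1$ modulo $k$, using only pairs without a common neighbour. Each variable has at most $(k+r)^2$ forbidden partners. For large $n$ it thus has at least $b/2$ allowed partners, and the matching exists by Hall's theorem. Make all these choices by a fixed rule depending only on the earlier rounds.

Now join the pairs of each matching by arrows, exactly $b/2$ in each direction. There are $\binom b{b/2}$ ways to do this for each matching. Replace each active block by three consecutive blocks:

- the tails of the new arrows;
- the heads having fewer than $k$ parents, together with $b$ new variables;
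- the heads having $k$ parents.

The first two contain $b$ variables with $d$ parents for each $d<k$, and we declare them active. Each variable gains at most one neighbour, and no matched pair had a common neighbour, so no triangle arises. The three properties are therefore preserved.

Consider two different runs of the construction, at the first round in which they differ. They use the same matchings and direct some pair $v,w$ in opposite ways. The two variables come from different classes, so one of them, say $v$, already has a parent $z$ common to both runs. Neither final graph has a triangle, so $z$ is adjacent to $w$ in neither. By (A·2) the final graphs conflict.

Each round adds $n/2$ variables and $kn/2$ arrows. Since $\binom b{b/2}\ge2^b/(b+1)$, we obtain at least

$$2^{rkn/2}(n+1)^{-k2^r}$$

pairwise conflicting graphs on $n\{r+k(k+1)\}/2$ variables. Take the largest admissible $n$ for which this number of variables is at most $t$, and leave any others isolated. Then

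$$\liminf_{t\to\infty}\frac{\log_2N(t,k)}t\ge\frac{kr}{r+k(k+1)}.$$

Letting $r\to\infty$ gives the lower limit $k$.

*Large $k$.* Let $k\ge5$ and let $t$ be large. Set aside $s=\lceil\sqrt{2t}\rceil+1$ background variables. Give the other $n=t-s$ variables distinct pairs of background variables as parents. Put

$$j=\min\{k-2,\ \lfloor\log_2(t/\log t)\rfloor\},$$

and form $\lfloor n/2^j\rfloor$ disjoint sets of size $2^j$ among these $n$ variables.

Choose an ordering of each set, and recover it by merge sort (Knuth, 1973, §5·2·4) in $j$ levels. To merge two sorted lists, repeatedly compare their last remaining members and remove the later one, until one list is empty. Record every comparison by an arrow pointing to the later variable.

A variable receives at most one arrow at each level. The resulting graph is acyclic, with at most $j+2\le k$ parents per variable.

Different choices of orderings give different sequences of outcomes. The first differing outcome concerns the same pair $v,w$ in both runs. Some background parent of $v$ is not adjacent to $w$, so (A·2) applies. Since $(2^j)!\ge(2^j/e)^{2^j}$,

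$$\log_2N(t,k)\ge\lfloor n/2^j\rfloor\log_2\{(2^j)!\}\ge(j-2)(n-2^j).$$

For any fixed $k_0\ge5$, the right-hand side is at least

$$\{1-4/k_0-o(1)\}\,t\min(k,\log_2t),$$

uniformly in $k\ge k_0$. The first construction covers the finitely many $k$ with $2\le k<k_0$. As $k_0$ is arbitrary, the proof is complete. ∎
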